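# SHARP LIMITS ON SHORTENING ε-OPTIMAL POLICIES IN WEIGHTED MARKOV DECISION PROCESSES

Claude

*Autonomous unpublished manuscript*

For a weighted sum of discounted and long-run average reward, Krass, Filar and Sinha construct ε-optimal policies made of a finite nonstationary head and an average-optimal tail. To shorten the head, they ask how to select the average-optimal policy with the best discounted payoff. We determine how well this can be done in polynomial time, for finite processes with a fixed discount factor α and weight λ, assuming P ≠ NP. When a tail is judged by its largest discounted loss over the initial states, the approximation threshold is exactly 1/(1 − α) for deterministic tails and exactly 1 + α for randomized stationary tails. For rewards in [0, 1] and each fixed, sufficiently small ε, no polynomial algorithm can always save even one stage of the worst-case head length, even on unichain processes where a one-stage head suffices. Finally, when the gain-rate is constant, the problem of finding a stationary policy that is ε-optimal for the smallest ε has threshold exactly 1/(1 − α).

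*Subject classifications:* Dynamic programming, Markov, finite state: weighted reward criteria. Analysis of algorithms: approximation thresholds.

---

A Markov decision process (MDP) with either the discounted or the average reward criterion has a deterministic stationary optimal policy. Krass, Filar and Sinha (1992), referred to below as KFS, showed that this fails for a convex combination of the two criteria. They also supplied a remedy: choose an average-optimal policy as a *tail*, and prefix to it a *head* of decision rules computed by backward induction.

The head is the inconvenient part of such a policy, and the closing remark of KFS is devoted to shortening it. Let $\delta(g)$ be the largest amount, over initial states, by which the tail $g$ falls short of the optimal discounted reward. Their modified algorithm uses the least head length $N\ge1$ with

$$\alpha^N\lambda(1-\alpha)\,\delta(g)\le\epsilon. \tag{1}$$

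They therefore propose the problem of choosing, among the average-optimal policies, one that is best for the given discount factor. For α close enough to 1, depending on the process, sensitive discount optimality settles the matter (Veinott 1969). The following example shows what can happen for a fixed α.

**Example 1.** A firm has two managers, who take turns in office (states 1 and 2). The one in office can postpone an investment, earning 0 and handing over to the other. Alternatively, the manager can invest, earning −2 and moving the firm to an absorbing state with reward 1. Let α = 1/2.

Postponing forever is discounted-optimal, whereas a policy is average-optimal exactly when it invests eventually with probability one. The three deterministic average-optimal policies have discounted losses $(1,\tfrac12)$, $(\tfrac12,1)$ and $(1,1)$ in states 1 and 2. None of them is best in both states. The stationary policy that invests with probability $p>0$ is also average-optimal, and its loss $2p/(1+p)$ tends to 0 with $p$.

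Thus a tail that is best in every state need not exist, and the class of admissible tails matters. We take the objective to be $\delta(g)$, the only feature of the tail that enters (1). For fixed α, and assuming P ≠ NP, Section 2 establishes the following thresholds for the approximation factors achievable in polynomial time.

| Class of tails | Unichain MDPs | Constant gain-rate | All MDPs |
|---|---|---|---|
| Markov | 1 | 1 | 1 |
| Stationary | 1 | 1 | $1+\alpha$ |
| Deterministic | 1 | $1/(1-\alpha)$ | $1/(1-\alpha)$ |

One might hope to shorten the head by some other method, perhaps with a tail that is not average-optimal. Section 3 rules this out in the worst case. With rewards in $[0,1]$, a head of $n\ge1$ stages permits the accuracy $\min\{\lambda\alpha^n,1-\lambda\}$. Any fixed improvement is NP-hard to achieve, even when a one-stage head gives almost perfect accuracy. Section 4 treats policies with no head. There the situation is different: when the gain-rate is constant, the best accuracy can be approximated, with threshold $1/(1-\alpha)$.

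The weighted criterion was extended to games by Filar and Vrieze (1992) and to general state spaces by Fernández-Gaucherand, Ghosh and Marcus (1994). Feinberg and Shwartz (1994, 2002) developed the theory for several discount factors. In that model, finding a best deterministic policy is NP-hard (Feinberg 2000), as is finding a best randomized stationary policy (Bahmani et al. 2026).

The closest work on the selection problem is by Savas et al. (2021), who minimize a discounted cost from one initial state subject to a reachability constraint. They obtain nearly optimal stationary policies by perturbation. For deterministic policies they prove NP-completeness and give an approximation algorithm. These hardness results concern exact optimization. We know of no earlier matching upper and lower bounds for the problems studied here.

## 1. DEFINITIONS AND PRELIMINARIES

An MDP has a finite state space $E$, finite action sets $A(i)$, rewards $r_{ia}$ and transition probabilities $p_{iaj}$. The data are rational and written in binary. The parameters $\alpha,\lambda\in(0,1)$ are fixed rationals. The state and action at stage $t=1,2,\dots$ are $X_t$ and $Y_t$.

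As in KFS, $C(M)$, $C(S)$ and $C(D)$ denote the Markov, stationary and deterministic policies. A *deterministic* policy is both stationary and nonrandomized. A policy *has head $n$* if it is of the form $(f^1,\dots,f^n,g,g,\dots)$ with $g\in C(S)$. Put

$$\psi_i(f)=\sum_{t\ge1}\alpha^{t-1}\mathbb E_i^f\, r_{X_tY_t},\qquad \phi_i(f)=\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E_i^f\, r_{X_tY_t},$$

$$\omega_i(f)=\lambda(1-\alpha)\psi_i(f)+(1-\lambda)\phi_i(f).$$

A policy $f$ is *ε-optimal* if $\omega_i(f)\ge\sup_{f'}\omega_i(f')-\epsilon$ for all $i$.

Let $v(\alpha,i)=\max_f\psi_i(f)$, and let $v(i)=\max_f\phi_i(f)$ be the gain-rate. A policy is *average-optimal* if $\phi_i(f)=v(i)$ for all $i$. Linear programming yields both value vectors in polynomial time, together with a deterministic optimal policy for each (Hordijk and Kallenberg 1979, Puterman 1994).

An MDP is *unichain* if every deterministic policy has one recurrent class. It is *communicating* if every state can be reached from every other under some policy. In both cases the gain-rate is constant, that is, independent of $i$.

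Define the *discounted loss* and the *weighted loss* by

$$\delta_i(f)=v(\alpha,i)-\psi_i(f),\qquad \rho_i(f)=\lambda(1-\alpha)\delta_i(f)+(1-\lambda)\bigl(v(i)-\phi_i(f)\bigr),$$

and let $\delta(f)$ and $\rho(f)$ be their maxima over $i$. Theorem 1 of KFS states that if the gain-rate is constant, then $\sup_f\omega_i(f)=\lambda(1-\alpha)v(\alpha,i)+(1-\lambda)v(i)$. In that case $f$ is ε-optimal if and only if $\rho(f)\le\epsilon$.

A minimization problem over policies is *κ-approximable* if some polynomial algorithm, given the MDP and a rational $\eta>0$, returns a feasible policy whose objective is at most κ times the infimum, plus η. Example 1 shows why the term η is needed. The *threshold* of the problem is the infimum of all such $\kappa\ge1$.

**Remark 1.** The losses of a rational policy with a finite head can be evaluated in polynomial time. Suppose that, for constants $0<a<b$, it is NP-hard to distinguish instances with infimum at most $a$ from instances with infimum at least $b$. Then the threshold is at least $b/a$ unless P = NP.

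The *gap* of an action is

$$c_{ia}=v(\alpha,i)-r_{ia}-\alpha\sum_jp_{iaj}v(\alpha,j).$$

Gaps are nonnegative, and every state has an action with gap zero. For $f\in C(S)$, let $c_i(f)$ be the expected gap of the action that $f$ takes in state $i$.

**Lemma 1.** *For every policy $f$,*

$$\delta_i(f)=\sum_{t\ge1}\alpha^{t-1}\mathbb E_i^f\,c_{X_tY_t}.$$

*In particular, $c_i(f)\le\delta_i(f)\le\max_jc_j(f)/(1-\alpha)$ for $f\in C(S)$.*

**Proof.** Substitute the definition of the gap. The terms involving $v(\alpha,\cdot)$ telescope to $v(\alpha,i)$. ∎

Call a state *$q$-slow* if all its actions have the same reward and each action leaves the state with probability at most $q$. Slow states let us separate the two criteria, although both use the same rewards.

**Lemma 2.** *Suppose that all rewards lie in $[-R,R]$ and that $i$ is $q$-slow with reward $r$. Then every policy $f$ satisfies*

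$$\Bigl|\psi_i(f)-\frac r{1-\alpha}\Bigr|\le\frac{2Rq}{(1-\alpha)^2},\qquad \delta_i(f)\le\frac{4Rq}{(1-\alpha)^2}.$$

**Proof.** The probability of having left $i$ by stage $t$ is at most $(t-1)q$. Summing $2Rq(t-1)\alpha^{t-1}$ gives the first inequality. Applying it to $f$ and to a discounted-optimal policy gives the second. ∎

Let $(V,H)$ be a hypergraph with $m=|H|\ge1$ nonempty edges. A *cover* is a set of vertices that meets every edge. The hypergraph is *$k$-colorable* if $V$ is a union of $k$ sets, none of which contains an edge. In particular, it is 2-colorable exactly when $V$ splits into two disjoint covers. We use two published results.

**Fact A** (Dinur et al. 2005). *Fix $q\in(0,\frac12)$. Given a hypergraph and a rational probability distribution μ on its vertices, it is NP-hard to distinguish the case that some cover $S$ has $\mu(S)\le q$ from the case that every cover $S$ has $\mu(S)\ge1-q$.*

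**Fact B** (Guruswami, Håstad and Sudan 2002). *Fix $k\ge2$. It is NP-hard to distinguish 2-colorable hypergraphs from hypergraphs that are not $k$-colorable.*

In every reduction, $q$ is a sufficiently small positive rational constant. Constants implied by $O(q)$ depend only on α, λ and the fixed integers $k,n$ where these occur. They never depend on the hypergraph or formula.

## 2. SELECTION OF AN AVERAGE-OPTIMAL TAIL

Let $\Delta_M\le\Delta_S\le\Delta_D$ be the infima of $\delta(f)$ over the average-optimal policies in $C(M)$, $C(S)$ and $C(D)$. We give the algorithms first and then the matching lower bounds.

The linear program for the average reward criterion supplies a vector $w$ such that, for all $i$ and $a$,

$$v(i)\ge\sum_jp_{iaj}v(j),\qquad v(i)+w_i\ge r_{ia}+\sum_jp_{iaj}w_j. \tag{2}$$

Call an action *conserving* if the first relation is an equality, and *tight* if both are. The next lemma is a standard form of complementary slackness.

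**Lemma 3.** *A stationary policy is average-optimal if and only if it uses only conserving actions, and uses only tight actions in its recurrent states.*

**Proof.** Let $P$ be the transition matrix of $f$, $P^*$ its Cesàro limit, and $r(f)$ the reward vector. If $f$ is average-optimal, then $v=\phi(f)=P\phi(f)=Pv$, so its actions are conserving.

Now let $f$ be any stationary policy with conserving actions, so that $P^*v=v$. The vector $\xi=v+w-r(f)-Pw$ is nonnegative by (2), and

$$\phi(f)=P^*r(f)=v-P^*\xi.$$

The nonzero columns of $P^*$ are those of the recurrent states. Hence $\phi(f)=v$ exactly when ξ vanishes on these states. ∎

Let $h\in C(D)$ be discounted-optimal in the MDP restricted to conserving actions, and put $d=\delta(h)$. Losses are always measured against the original MDP.

A set $C\subseteq E$ is *sustainable* if each of its states has a tight action that stays in $C$ with probability one. Unions of sustainable sets are sustainable. Every set therefore has a largest sustainable subset, found by repeatedly deleting states that violate the condition. A set is *accessible* if it can be reached from every state, with positive probability, through conserving actions.

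For a nonempty sustainable set $C$, let $g_C$ be a deterministic discounted-optimal policy of the MDP on $C$ whose actions are the tight actions that stay in $C$. Put $\theta(C)=\max_{i\in C}\delta_i(g_C)$.

**Lemma 4.** (The Selection Algorithm) *Consider the following steps.*

*Step 0. Let $C_1$ be the largest sustainable subset of $E$.*

*Step 1. For $k=1,2,\dots$, while $C_k$ is nonempty, choose a state $i_k$ attaining $\theta(C_k)$. Let $C_{k+1}$ be the largest sustainable subset of $C_k\setminus\{i_k\}$.*

*Step 2. Among the accessible sets $C_k$, choose a set $C$ with the least value $\theta=\theta(C)$.*

*Step 3. For $\beta\in[0,1]$, let $f_\beta$ follow $g_C$ on $C$. Outside $C$, it follows $h$ with probability $1-\beta$ and takes a uniformly chosen conserving action with probability β.*

*Step 2 is well defined, and $\max\{d,\theta\}\le\Delta_S$. The policy $f_\beta$ is average-optimal for $\beta>0$, and for all β,*

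$$\delta(f_\beta)\le\max\{\theta,\ d+\alpha\theta\}+\frac{\beta\max_{i,a}c_{ia}}{(1-\alpha)^2}. \tag{3}$$

**Proof.** Let $f$ be any stationary average-optimal policy, and let $U$ be its set of recurrent states. By Lemma 3, $\delta(f)\ge d$, and $U$ is sustainable and accessible. In particular $U\subseteq C_1$.

Take the last $k$ with $U\subseteq C_k$. Then $C_k$ is accessible. Also $i_k\in U$, since otherwise $U\subseteq C_{k+1}$. Started at $i_k$, the policy $f$ uses only tight actions that stay in $C_k$. Therefore

$$\theta\le\theta(C_k)=\delta_{i_k}(g_{C_k})\le\delta_{i_k}(f)\le\delta(f).$$

This proves the first two assertions.

For $\beta>0$, the set $C$ is closed under $f_\beta$ and is reached from every state with positive probability. All recurrent states thus lie in $C$, and Lemma 3 shows that $f_\beta$ is average-optimal.

On $C$, the loss of $f_0$ is at most θ. From a state $i\notin C$, the policy $f_0$ agrees with $h$ until it enters $C$, which happens at stage 2 at the earliest. Since gaps are nonnegative, Lemma 1 gives $\delta_i(f_0)\le\delta_i(h)+\alpha\theta$.

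Finally, $f_\beta$ and $f_0$ can be coupled so that they have differed by stage $t$ with probability at most $t\beta$. Lemma 1 now yields (3). ∎

**Theorem 1.** *The problem of minimizing δ over average-optimal policies is:*

i. *1-approximable in $C(M)$, where $\Delta_M=d$;*

ii. *$(1+\alpha)$-approximable in $C(S)$, and 1-approximable in $C(S)$ if the gain-rate is constant;*

iii. *$1/(1-\alpha)$-approximable in $C(D)$, and exactly solvable in $C(D)$ in polynomial time if the MDP is unichain.*

**Proof.** i. Let $g\in C(D)$ be average-optimal. Lemma 1 of KFS says that switching permanently to $g$ at stage $t$ does not reduce the average reward of a Markov policy $f$. Thus $\phi_i(f)\le\mathbb E_i^fv(X_t)$ for all $t$. By (2), an average-optimal $f$ must use conserving actions almost surely, so $\delta(f)\ge d$.

Conversely, following $h$ for $n$ stages and then $g$ is average-optimal. By Lemma 1 its loss is at most $d+\alpha^n\delta(g)$, and a polynomially large $n$ makes the second term at most η.

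ii. Lemma 4 requires the solution of at most $|E|$ discounted MDPs in Step 1. Choose $\beta>0$ so that the last term of (3) is at most η. The first term is at most $(1+\alpha)\Delta_S$. If the gain-rate is constant, all actions are conserving. Then $d=0$, and the first term is $\theta\le\Delta_S$.

iii. Find the least gap value γ such that deleting all actions with gap greater than γ leaves the gain-rate unchanged in every state. Let $g$ be a deterministic average-optimal policy of the remaining MDP. Every deterministic average-optimal policy uses an action with gap at least γ. Lemma 1 gives

$$\delta(g)\le\frac{\gamma}{1-\alpha}\le\frac{\Delta_D}{1-\alpha}.$$

If the MDP is unichain, the only recurrent class of $f_0$ lies in the closed set $C$. Hence $f_0$ is deterministic and average-optimal, and $\delta(f_0)\le\theta\le\Delta_S\le\Delta_D$. ∎

**Remark 2.** Part i is the familiar lexicographic argument (compare Feinberg and Shwartz 1994), included to complete the table. The perturbation in Step 3 is the device used by Savas et al. for a prescribed target. Here the target set must itself be chosen, which is the purpose of Steps 1 and 2.

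We now show that neither factor can be lowered. The first reduction adapts the problem of paths avoiding forbidden pairs (Gabow, Maheshwari and Osterweil 1976).

**Theorem 2.** *For every fixed sufficiently small $\eta>0$, it is NP-hard to distinguish*

$$\Delta_D\le1+\eta\qquad\text{from}\qquad\Delta_D\ge\frac1{1-\alpha}-\eta,$$

*even for communicating MDPs with rewards in $\{-1,0,1\}$.*

**Proof.** We reduce from satisfiability. Add a clause $p\vee\neg p$ for every variable $p$, and let $m$ be the resulting number of clauses.

For each ordered pair $(x,x')$ of occurrences of opposite literals, create a state called a *gate* of $x$. Its *partner* is the gate $(x',x)$. Every occurrence has at least one gate. The other states are $z,y_0,y_1$ and the clause states $b_1,\dots,b_m$. Write $b_{m+1}=y_0$.

List the gates of each occurrence in some order. The *successor* of a gate is the next gate on its list. For the last gate of an occurrence in clause $j$, the successor is $b_{j+1}$. The actions are as follows.

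- In $z$, the reward is 0. The process moves to $b_1$ with probability $q$ and otherwise stays.
- In $b_j$, one chooses an occurrence in clause $j$ and moves to its first gate, with reward 0.
- In a gate, the action *shut* earns 0 and leads to $z$. The action *open* earns −1 and leads to the partner with probability $1-q$ and to the successor with probability $q$.
- In $y_0$, the reward is 0. The process moves to $y_1$ with probability $q$ and otherwise stays.
- In $y_1$, one may stay with reward 1 or move to $z$ with reward 0.

This MDP is communicating and has gain-rate 1. From any state other than $y_1$, under any policy, the probability of being in $y_1$ at stage $t$ is at most $(t-1)q$. The discounted sum of the positive rewards is therefore $O(q)$, and

$$0\le v(\alpha,i)\le O(q)\qquad(i\ne y_1). \tag{4}$$

*Suppose that the formula is satisfiable.* Fix a satisfying assignment and choose a true occurrence in each clause. Let $f$ select these occurrences, open exactly their gates, and stay in $y_1$. Every state leads to $y_1$, so $f$ is average-optimal. The partner of every open gate is shut.

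Let $L\le1/(1-\alpha)$ be the largest expected discounted number of *open* actions over all initial states. From $z$, and hence from a shut gate, this number is at most $qL/(1-\alpha)$. From an open gate, and hence from a clause state, it is at most $1+qL+qL/(1-\alpha)$. From $y_0$ and $y_1$ it is zero. Thus $L\le1+O(q)$. Since $\delta_{y_1}(f)=0$, (4) gives $\delta(f)\le1+O(q)$.

*Suppose that the formula is unsatisfiable.* Let $f\in C(D)$ be average-optimal. Its transition graph contains a path from $z$ to $y_1$. Take a shortest one. It contains no shut gate, because a shut gate leads only to $z$.

Assume that no two partners are both open. Then the path leaves each of its gates through the successor. It therefore passes through all the gates of one occurrence in each clause. No two of these occurrences are opposite, since they would provide two open partners. They yield a satisfying assignment, which is a contradiction.

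Hence some two partners are both open. Started in one of them, the process remains in the pair through stage $t$ with probability at least $(1-q)^{t-1}$. By (4) and the bound on the positive rewards,

$$\delta(f)\ge\frac1{1-\alpha(1-q)}-O(q)=\frac1{1-\alpha}-O(q).$$

Taking $q$ small completes the proof. ∎

Randomization defeats this construction, since gates may be opened with small probability. The remaining reductions instead exploit the requirement on recurrent states. They use the familiar arrangement in which a constraint state selects a variable state, as in Bahmani et al., for example.

**Theorem 3.** *For every fixed sufficiently small $\eta>0$, it is NP-hard to distinguish*

$$\Delta_S\le1+\eta\qquad\text{from}\qquad\Delta_S\ge1+\alpha-\eta,$$

*even for MDPs with rewards in $[-1,1]$.*

**Proof.** Take an instance of Fact A with parameter $q$. The states are the vertices, the edges, and four further states $y,z,s,o$.

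- In an edge $e$, one chooses a vertex $x\in e$ and moves there, with reward 0.
- In a vertex, the action *in* earns −1 and leads to $y$. The action *out* earns 0 and leads to $z$.
- The rewards in $y$ and $z$ are 0 and $-2q$. From either state the process moves to a uniformly chosen edge with probability $q$ and otherwise stays.
- In $s$, the action *enter* earns 0 and leads to a vertex drawn from μ. The action *quit* earns 1 and leads to $o$, which is absorbing with reward $-2q$.

For a stationary policy $f$, let

$$\pi(f)=\frac1m\sum_{e\in H}\sum_{x\in e}f_e(x)f_x(\text{out}), \tag{5}$$

where $f_i(a)$ is the probability of action $a$ in state $i$. A cycle between successive draws of an edge has expected length $2+1/q$ and expected reward $-1-\pi(f)$. Outside $\{s,o\}$, the average reward is therefore

$$-\frac{(1+\pi(f))\,q}{1+2q}.$$

Its maximum, attained at $\pi(f)=0$, exceeds $-2q$. So $f$ is average-optimal exactly when it enters with probability one and $\pi(f)=0$.

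By Lemma 2, every discounted payoff from $y$, $z$ or $o$ is $O(q)$ in absolute value. It follows that $v(\alpha,i)=O(q)$ for $i\ne s$, while $v(\alpha,s)=1+O(q)$. For an average-optimal $f\in C(S)$ we obtain $\delta_i(f)\le1+O(q)$ for $i\ne s$, and

$$\delta_s(f)=1+\alpha\sum_x\mu(x)f_x(\text{in})+O(q).$$

Suppose that $S$ is a cover with $\mu(S)\le q$. Enter at $s$, play *in* exactly on $S$, and let each edge choose a vertex of $S$. This policy is average-optimal and has loss at most $1+O(q)$.

On the other hand, $\pi(f)=0$ forces $\{x:f_x(\text{in})=1\}$ to be a cover. If every cover has weight at least $1-q$, then $\delta_s(f)\ge1+\alpha-O(q)$. ∎

Theorems 1–3 and Remark 1 establish every entry of the table in the introduction.

## 3. THE LENGTH OF THE HEAD

In this section the rewards lie in $[0,1]$, so $(1-\alpha)\delta(g)\le1$ for every $g$. By (1), the KFS algorithm produces a $\lambda\alpha^n$-optimal policy with head $n$. A deterministic discounted-optimal policy is $(1-\lambda)$-optimal. Hence, with head $n\ge1$, one can always achieve the accuracy

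$$\epsilon_n=\min\{\lambda\alpha^n,\ 1-\lambda\}.$$

This guarantee cannot be improved efficiently, even on processes that have a far better policy with head 1.

**Theorem 4.** *Fix $n\ge1$ and $0<\eta<\epsilon_n/2$. For unichain MDPs with rewards in $\{0,1\}$ and a specified state $s_1$, it is NP-hard to distinguish the following cases.*

i. *Some nonrandomized policy $f$ with head 1 and an average-optimal tail has $\rho(f)\le\eta$.*

ii. *Every policy $f$ with head $n$ has $\rho_{s_1}(f)\ge\epsilon_n-\eta$.*

**Proof.** Take an instance of Fact A with parameter $q$. The states are $s_1,\dots,s_n$, the vertices, the edges, and $y_0,y_1,z_1,z_0$.

- Each $s_t$ has one action, with reward 0. It leads to $s_{t+1}$ if $t<n$, and to a vertex drawn from μ if $t=n$.
- In an edge $e$, one chooses $x\in e$ and earns 0. The process moves to $x$ with probability $q$ and otherwise stays.
- In a vertex, *in* earns 0 and leads to $y_0$, while *out* earns 1 and leads to $z_1$.

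The other four states have one action each, and the process stays in them until it exits as follows.

| State | Reward | Exit probability | Destination on exit |
|---|---|---|---|
| $y_0$ | 0 | $q$ | $y_1$ |
| $y_1$ | 1 | $q^2$ | uniformly chosen edge |
| $z_1$ | 1 | $q$ | $z_0$ |
| $z_0$ | 0 | $q^4/m$ | uniformly chosen edge |

Under every stationary policy, each edge can be reached from each state. The MDP is therefore unichain.

Let $g\in C(S)$, and define $\pi=\pi(g)$ by (5). Considering a cycle between successive draws of an edge, we find

$$\phi_i(g)=\frac{(1-\pi)q^{-2}+\pi(1+q^{-1})}{1+2q^{-1}+(1-\pi)q^{-2}+\pi mq^{-4}}. \tag{6}$$

Prefixing a finite head to $g$ does not change this value. As $q\le\frac12$, the numerator decreases and the denominator increases with π. Hence $g$ is average-optimal when $\pi=0$, and the gain-rate is $(1+q)^{-2}$. If $\pi\ge q/m$, then (6) is at most $q^{-2}/q^{-3}=q$.

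The edges and the four states in the table are $q$-slow. By Lemma 2, every policy has discounted loss $O(q)$ from these states. The same lemma shows that, from a vertex, *out* yields a discounted payoff of $1/(1-\alpha)-O(q)$ and *in* yields $O(q)$, whatever is done afterwards. Consequently,

$$(1-\alpha)\delta_x(g)=g_x(\text{in})+O(q)\qquad(x\in V). \tag{7}$$

*Suppose that $S$ is a cover with $\mu(S)\le q$.* Let $g\in C(D)$ play *in* exactly on $S$ and choose a vertex of $S$ in each edge. Then $\pi(g)=0$. Let $f^1$ agree with $g$ except that it plays *out* in every vertex, and put $f=(f^1,g,g,\dots)$.

The discounted loss of $f$ is $O(q)$ from the vertices and from the slow states. From $s_t$, a vertex is reached only after the head has ended, so (7) gives

$$\delta_{s_t}(f)=\alpha^{n+1-t}\sum_x\mu(x)\delta_x(g)=O(q).$$

Since $f$ is average-optimal, $\rho(f)=O(q)$.

*Suppose that every cover has weight at least $1-q$.* Let $f$ have head $n$ and tail $g$, and put $S=\{x:g_x(\text{out})<q\}$.

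If $S$ misses an edge, then $\pi(g)\ge q/m$. By (6), $\rho_{s_1}(f)\ge1-\lambda-O(q)$.

Otherwise $S$ is a cover, and $\sum_x\mu(x)g_x(\text{in})\ge(1-q)^2$. From $s_1$, the first choice occurs at stage $n+1$ and is made by $g$. By (7),

$$\rho_{s_1}(f)\ge\lambda(1-\alpha)\alpha^n\sum_x\mu(x)\delta_x(g)\ge\lambda\alpha^n-O(q).$$

In both cases $\rho_{s_1}(f)\ge\epsilon_n-O(q)$. It remains to take $q$ small. ∎

**Corollary 1.** *Fix a rational ε with $0<\epsilon<\min\{\lambda\alpha,1-\lambda\}$, and let $N$ be the least integer with $\lambda\alpha^N\le\epsilon$. For rewards in $[0,1]$, the KFS algorithm finds an ε-optimal policy with head $N$ in polynomial time. Unless P = NP, no polynomial algorithm always finds one with head $N-1$, even if its input is promised to be a unichain MDP that has one with head 1.*

**Proof.** The first assertion follows from (1). For the second, note that $N\ge2$ and $\epsilon_{N-1}>\epsilon$. Apply Theorem 4 with $n=N-1$ and $\eta<\min\{\epsilon,\epsilon_n-\epsilon\}$. Run the supposed algorithm for its polynomial time bound and evaluate its output. It returns an ε-optimal policy with head $n$ in case i, while no such policy exists in case ii. ∎

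## 4. THE CASE OF AN EMPTY HEAD

Theorem 4 shows that the existence of an excellent policy with head 1 is of no computational help in the worst case. The existence of an excellent stationary policy does help. We now minimize ρ over $C(D)$ or $C(S)$, without requiring average optimality. When the gain-rate is constant, this means seeking a stationary policy that is ε-optimal for the smallest ε.

The algorithm imposes a cap on the expected gap in each state. The caps are drawn from an increasing list of *levels*.

For $C(D)$, the levels are the distinct gaps, and a cap permits the actions whose gap does not exceed it.

For $C(S)$, fix a rational $\gamma>0$. The levels are $0,\eta,(1+\gamma)\eta,(1+\gamma)^2\eta,\dots$, ending with the first one that is at least $\max c_{ia}$. A cap permits the mixed actions whose expected gap does not exceed it. These form a simplex cut by one half-space, which is nonempty and has at most $|A(i)|^2$ vertices. We regard the vertices as the actions of a finite *capped MDP*.

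**Theorem 5.** (The Capping Algorithm) *Consider the following steps.*

*Step 0. Set every cap to the highest level.*

*Step 1. Compute and record a deterministic average-optimal policy $g$ of the capped MDP. Choose a state $i$ maximizing*

$$Q_i=\lambda(1-\alpha)c_i(g)+(1-\lambda)\bigl(v(i)-\phi_i(g)\bigr).$$

*Step 2. If the cap of $i$ is positive, lower it by one level and return to Step 1. Otherwise output the recorded policy $g^*$ with the least ρ.*

*For every MDP, the algorithm runs in polynomial time. Its versions for $C(D)$ and $C(S)$ satisfy, respectively,*

$$\rho(g^*)\le\frac1{1-\alpha}\min_{C(D)}\rho,\qquad \rho(g^*)\le\frac{1+\gamma}{1-\alpha}\inf_{C(S)}\rho+\eta.$$

**Proof.** There are polynomially many levels, and every iteration except the last lowers a cap. This gives the time bound.

Let $f$ be any policy in the class considered. It obeys the initial caps. Consider the last iteration in which it obeys them, with the corresponding $g$ and $i$. Since $f$ can be realized in the capped MDP, $\phi_i(f)\le\phi_i(g)$.

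Either the cap of $i$ is zero, or $c_i(f)$ exceeds the next lower level. In both cases

$$c_i(g)\le(1+\gamma)c_i(f)+\eta,$$

where γ and η are read as zero for $C(D)$. Lemma 1 gives $c_i(f)\le\delta_i(f)$, so

$$Q_i\le(1+\gamma)\rho(f)+(1-\alpha)\eta.$$

The terms $v(j)-\phi_j(g)$ are nonnegative. Using Lemma 1 again, we obtain for every state $j$

$$\rho_j(g)\le\sum_{t\ge1}\alpha^{t-1}\mathbb E_j^g\,Q_{X_t}\le\frac{Q_i}{1-\alpha}.$$

As $\rho(g^*)\le\rho(g)$ and $f$ was arbitrary, both bounds follow. ∎

For unichain MDPs the selection problem of Section 2 is exactly solvable. The present problem is not: its full lower bound already holds there, with or without randomization.

**Theorem 6.** *Fix $k\ge2$ and a sufficiently small $\eta>0$. For unichain MDPs, it is NP-hard to distinguish the following cases.*

i. *Some $f\in C(D)$ has $\rho(f)\le\lambda(1-\alpha)+\eta$.*

ii. *Every $f\in C(S)$ has $\rho(f)\ge\lambda(1-\alpha^k)-\eta$.*

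*Consequently, unless P = NP, minimizing ρ over $C(D)$ or over $C(S)$ has threshold exactly $1/(1-\alpha)$, both for unichain MDPs and for MDPs with constant gain-rate.*

**Proof.** Take an instance of Fact B, let $q<1/k$, and put

$$\sigma=\frac{q^3}m,\qquad M=\frac m{q^4\sigma^k},\qquad G=\frac1{1-\lambda}.$$

The states are $z$, $y$, and pairs $(e,j)$ and $(x,j)$ for $e\in H$, $x\in V$ and layers $j=1,\dots,k$.

- In $z$, the reward is 0. The process moves to each $(e,j)$ with probability $q\sigma^{k-j}/m$ and otherwise stays.
- In $(e,j)$, one chooses $x\in e$ and moves to $(x,j)$, with reward 0.
- In $(x,j)$, the action *in* earns −1 and leads to $(x,j+1)$, or to $z$ if $j=k$. The action *out* earns 0 and leads to $y$ with probability $q\sigma^j$ and to $z$ otherwise.
- In $y$, the reward is $-G$. The process moves to $z$ with probability $1/M$ and otherwise stays.

The scales are chosen so that playing *out* is costly in the long run in the layer of entry, but almost harmless one layer later. Every state leads to $z$ under every policy, so the MDP is unichain.

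Fix $f\in C(S)$ and consider a cycle between consecutive stages spent in $z$. Let $B$ be the expected time spent in $y$ during the cycle. Thus $B$ equals $M$ times the probability that the cycle enters $y$. The cycle has between 1 and $k+2$ stages outside $y$, and its expected number of *in* actions is at most $k^2q$. Hence

$$-k^2q-GB\ \le\ \phi_i(f)\ \le\ -\frac{GB}{k+2+B}. \tag{8}$$

Always playing *in* gives $B=0$, so the gain-rate lies in $[-k^2q,0]$.

The states $z$ and $y$ are $kq$-slow. By Lemma 2, every policy has discounted loss $O(q)$ in both, and discounted payoff at least $-O(q)$ from $z$. In each remaining state, playing *out* at the first opportunity shows that

$$-O(q)\le v(\alpha,i)\le0. \tag{9}$$

*Suppose that $V$ splits into disjoint covers $V_0$ and $V_1$.* Let $f$ play *in* at $(x,j)$ exactly when $x\in V_{j\bmod2}$, and choose such a vertex in each $(e,j)$. Every *in* action is followed at once by an *out* action or by a return to $z$. Thus $\delta(f)\le1+O(q)$.

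A cycle entering layer $j<k$ plays *out* in layer $j+1$, and a cycle entering layer $k$ never plays *out*. Therefore

$$B=M\sum_{j<k}q\sigma^{k-j}\cdot q\sigma^{j+1}\le\frac{km\sigma}{q^2}=kq.$$

By (8), $\rho(f)\le\lambda(1-\alpha)+O(q)$.

*Suppose that the hypergraph is not $k$-colorable.* Let $f\in C(S)$, and put $S_j=\{x:f_{(x,j)}(\text{out})<q\}$. If some $S_j$ misses an edge, then

$$B\ge M\cdot\frac{q\sigma^{k-j}}m\cdot q\cdot q\sigma^j=\frac1q.$$

Now (8) gives $\phi_i(f)\le-G+O(q)$, and so $\rho(f)\ge1-O(q)$.

Otherwise none of the sets $V\setminus S_j$ contains an edge. These $k$ sets cannot exhaust $V$, so some vertex $x$ lies in every $S_j$. From $(x,1)$, the first $k$ rewards all equal −1 with probability at least $(1-q)^k$, and no reward is positive. By (9),

$$\delta_{(x,1)}(f)\ge\frac{1-\alpha^k}{1-\alpha}-O(q).$$

In both cases $\rho(f)\ge\lambda(1-\alpha^k)-O(q)$. Taking $q$ small proves the hardness assertion.

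By Remark 1, the threshold is at least $(1-\alpha^k)/(1-\alpha)$ for every $k$. Theorem 5, with γ arbitrarily small, supplies the matching upper bound. ∎

**Remark 3.** Two questions remain open. First, when the gain-rate varies with the state, ρ may exceed the true loss against $\sup_f\omega_i(f)$, and we have not determined the threshold for that loss. Second, all our reductions use random transitions, so the thresholds may be smaller for processes with deterministic transitions.
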